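\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ind}{\mathbf{1}}

\title{Memory and the uniform value\\ in non expansive Dynamic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Markov decision process with a compact state space, finitely many actions, continuous rewards and non expansive transitions has a uniform value. If the transitions are deterministic, stationary plays approach this value. We study the memory needed when they are random, for strategies which see the current state but not the date.

We construct a problem on $[0,1]$ plus one absorbing state, with two actions acting by $C^\infty$ contractions and a $C^\infty$ absorption probability. From the initial state $0$, the uniform value is as close to $1$ as we wish, but every finite memory strategy, even randomized, has long-run payoff $0$.

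In every problem of the above class, $\varepsilon$-optimality from a given initial state can be achieved with $O(n)$ memory states in the first $n$ stages by a pure strategy, and with $O(\log n)$ memory states, almost surely, by a randomized one. The first bound cannot be replaced by any fixed function which is $o(n)$, and the second cannot be replaced by $o(\log n/(\log\log n)^2)$.
\end{abstract}

\section{Introduction}

A dynamic programming problem has a uniform value if its $n$-stage values converge and a single strategy is $\varepsilon$-optimal for all long horizons. Renault (2011, Corollary 3.9) proved that a deterministic problem has a uniform value when the state space is precompact, the reward is uniformly continuous and the transitions are non expansive. He also showed (Remark 5.3), following an argument of Rosenberg, Solan and Vieille (2002), that $\varepsilon$-optimal plays can be taken stationary. The existence theorem has since been extended to random transitions which are non expansive for the Wasserstein distance, by Renault and Venel (2017) and, with pure strategies, by Venel and Ziliotto (2016). We ask whether the statement on stationarity extends too, and if not, what should replace it.

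Several positive results are known nearby. With finitely many states, stationary strategies are optimal if the action set is finite (Blackwell, 1962), and $\varepsilon$-optimal if it is compact and the data are continuous (Feinberg, 1978). In finite partially observed problems, a leading application of the non expansive theory, finite memory is enough for $\varepsilon$-optimality (Chatterjee, Saona and Ziliotto, 2022). The closest negative results concern countable state spaces. Ross (1971) gave a problem with no $\varepsilon$-optimal randomized stationary strategy, and Mayr and Munday (2023) obtained stronger lower bounds for the probability of securing a given mean payoff. These examples are not required to be compact and non expansive, which is the constraint we have to meet.

Theorem \ref{A} shows that one absorbing state is enough to make every finite memory strategy worthless, even when the rest of the dynamics consists of two smooth contractions of an interval. We then measure the growth of the memory. Throughout, the strategy sees the current state exactly, but any knowledge of the date has to be stored. For compact non expansive problems with finitely many actions, theorems \ref{A}, \ref{B} and \ref{C} give the following numbers of memory states in the first $n$ stages.
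\begin{center}
\begin{tabular}{l|l|l}
 & always sufficient & in general insufficient\\ \hline
pure strategies & $O(n)$ & any prescribed $o(n)$\\
randomized strategies & $O(\log n)$ & $o(\log n/(\log\log n)^2)$
\end{tabular}
\end{center}
In the last column the decision maker cannot guarantee any positive payoff, although the value is close to $1$. Counted in bits, the worst case for randomized strategies is thus $(1+o(1))\log_2\log n$. A similar contrast between linear and logarithmic memory appears in finite two-player stochastic games (Hansen, Ibsen-Jensen and Neyman, 2025), where the memory is needed to respond to an opponent. Here there is a single player.

The model is given in section \ref{model} and the results in section \ref{results}. Section \ref{lower} contains the examples and section \ref{upper} the upper bounds. In section \ref{comments} we show in particular that $C^\infty$ cannot be replaced by real analytic.

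\section{Model}\label{model}

A problem is a tuple $(Z,A,q,r)$, where $(Z,d)$ is a compact metric space, $A$ is a finite set of actions, $q$ maps $Z\times A$ to the set $\Delta(Z)$ of Borel probabilities on $Z$, and $r:Z\to[0,1]$ is continuous. It is \emph{non expansive} if
$$\forall z,z'\in Z,\ \forall a\in A,\qquad W_1(q(z,a),q(z',a))\le d(z,z'),$$
where $W_1$ is the Wasserstein distance. An initial state $z_0$ is given. At stage $t\ge1$ the decision maker, who knows the past, selects $a_t\in A$, possibly at random. Then $z_t$ is drawn from $q(z_{t-1},a_t)$ and he receives $r(z_t)$. For a strategy $\sigma$ we put
$$\gamma_n(\sigma)=\E_\sigma\Big[\frac1n\sum_{t=1}^n r(z_t)\Big],\qquad v_n(z_0)=\sup_\sigma\gamma_n(\sigma).$$
We will use the existence theorem in the following form.

\begin{thm}[Venel and Ziliotto, 2016]\label{VZ}
In a non expansive problem, $v_n(z_0)$ converges to a limit $v(z_0)$ for each $z_0$. For each $\varepsilon>0$, some pure strategy $\sigma$ satisfies
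$$\E_\sigma\Big[\liminf_n\frac1n\sum_{t=1}^n r(z_t)\Big]\ge v(z_0)-\varepsilon.$$
\end{thm}

A strategy \emph{guarantees} $y$ if $\liminf_n\gamma_n(\sigma)\ge y$, and is \emph{$\varepsilon$-optimal} if it guarantees $v(z_0)-\varepsilon$. By Fatou's lemma the strategy of theorem \ref{VZ} is $\varepsilon$-optimal, so $v$ is the uniform value.

\begin{defi}
A \emph{memory strategy} is a Borel map $\sigma:Z\times\N^*\to\Delta(A\times\N^*)$. The memory starts at $m_0=1$, and at stage $t$ the pair $(a_t,m_t)$ is drawn from $\sigma(z_{t-1},m_{t-1})$. The memory used up to stage $n$ is
$$B_n=\max\{m_0,\dots,m_n\}.$$
The strategy is \emph{pure} if all $\sigma(z,m)$ are Dirac measures. It has \emph{finite memory} if $(B_n)$ is bounded by a constant, and it is \emph{stationary} if $B_n=1$ for all $n$.
\end{defi}

All our examples are deterministic, except for a risk of absorption.

\begin{defi}
Let $(X,d)$ be a compact metric space of diameter at most $1$, and let $T_0,T_1:X\to X$ and $\varphi,r:X\to[0,1]$ be continuous. The associated \emph{ruin problem} has $A=\{0,1\}$ and $Z=X\cup\{\partial\}$. The state $\partial$ is absorbing, has reward $0$, and is at distance $1$ from each point of $X$. From $x\in X$, action $a$ leads to $\partial$ with probability $\varphi(x)$, and to $T_ax$ otherwise.
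\end{defi}

Coupling two absorptions by a common uniform variable, we see that a ruin problem is non expansive as soon as
\begin{equation}\label{ne}
\forall x,y\in X,\ \forall a\in A,\qquad d(T_ax,T_ay)+|\varphi(x)-\varphi(y)|\le d(x,y).
\end{equation}

\section{Main results}\label{results}

\begin{thm}\label{A}
Let $\delta\in(0,1/2]$, and let $\psi:\N^*\to[1,\infty)$ satisfy $\psi(n)=o(n)$. There is a ruin problem on $X=[0,1]$, with $T_0,T_1,\varphi,r$ of class $C^\infty$ and $|T_0'|,|T_1'|,|\varphi'|\le\delta$, such that for the initial state $0$:

a) $v(0)\ge1-\delta$;

b) under every memory strategy, $\sum_t r(z_t)<\infty$ almost surely on the event $\{\sup_nB_n<\infty\}$, so that $\gamma_n(\sigma)\to0$ whenever $\sigma$ has finite memory;

c) every pure memory strategy with $B_n=O(\psi(n))$ almost surely satisfies $\liminf_n\gamma_n(\sigma)=0$.
\end{thm}

By (\ref{ne}), this problem is non expansive for the usual distance on $[0,1]$. The next result is a quantitative bound for randomized strategies.

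\begin{thm}\label{B}
Let $\delta\in(0,1/2]$. There is a non expansive ruin problem on a Cantor space, and an initial state with uniform value at least $1-\delta$, such that for every memory strategy $\sigma$ and every $c>0$,
$$\liminf_n\gamma_n(\sigma)\ \le\ 84\,c+\liminf_n\ \PP_\sigma\Big(B_n>\frac{c\,\log n}{(\log\log n)^2}\Big).$$
\end{thm}

So if $\sigma$ guarantees $y>0$ in this problem, then at every large date $n$ we have $B_n>(y/200)\log n/(\log\log n)^2$ with probability at least $y/2$. Finally, we show that little room is left for stronger examples.

\begin{thm}\label{C}
Consider a non expansive problem, an initial state $z_0$ and $\varepsilon>0$.

a) There is an $\varepsilon$-optimal pure memory strategy with $B_n=O(n)$.

b) There is an $\varepsilon$-optimal memory strategy with $B_n=O(\log n)$ almost surely.
\end{thm}

\section{Proof of theorems \ref{A} and \ref{B}}\label{lower}

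As in the classical countable examples going back to Ross (1971), the decision maker will have to return again and again to one state, and leave it for longer and safer excursions. Non expansiveness works against this mechanism: two close states must run almost the same total risk, forever, under any common sequence of actions. We meet this requirement by nesting the excursions inside one another, in the manner of Toeplitz sequences. The state records the progress of each excursion in a way which forgets the remote past.

\subsection{A family of ruin problems}\label{family}

Fix integers $N\ge4$, $1=h_0<h_1<h_2<\cdots$ and $k_j\ge2$ for $j\ge1$. Define words on the alphabet $\{0,1\}$ by
$$P_0=1^N0,\qquad P_j=1\,0^{h_j-1}(P_{j-1})^{k_j}\quad(j\ge1).$$
Each $P_j$ begins with $1\,0^{h_j-1}1$. So for $i<j$, the letter in position $h_i+1$ is $1$ in $P_i$ and $0$ in $P_j$. Let $p_j$ be the length of $P_j$, and put $s_j=p_0+\dots+p_j\le2p_j$. Fix also real numbers $\rho_0\ge\rho_1\ge\dots>0$. We assume that
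\begin{equation}\label{H}
\eta:=\sum_{j\ge0}\frac{h_j}{p_j}\le\frac12\qquad\text{and}\qquad\sum_{j\ge0}p_j\rho_j\le\frac12 .
\end{equation}

Let $X$ be the set of sequences $x=(x_j)_{j\ge0}$, where $x_j$ is a subset of $\{1,\dots,p_j-1\}$. We call $x_j$ the \emph{level} $j$ of $x$. Level $j$ is \emph{open} if $x_i=\emptyset$ for all $i<j$; in particular level $0$ is always open. For $a\in\{0,1\}$, we define $(T_ax)_j$ as the set of $\ell\in\{1,\dots,p_j-1\}$ such that:
\begin{itemize}
\item the $\ell$-th letter of $P_j$ is $a$, and
\item either $\ell-1\in x_j$, or $\ell=1$ and level $j$ is open in $x$.
\end{itemize}
Thus level $j$ lists the lengths of the attempts to spell $P_j$ which are under way. An attempt starts when $1$ is played while the level is open, and it disappears when it fails or is completed.

We put $r(x)=1$ if $x_0\ne\emptyset$, and $r(x)=0$ otherwise. Since $P_0=1^N0$, we have $r(T_ax)=a$ for all $x$ and $a$. We put $\varphi(x)=\rho_j$ if the first empty level of $x$ is $j\ge1$, and $\varphi(x)=0$ if $x_0=\emptyset$ or if no level is empty. The initial state is $o=(\emptyset,\emptyset,\dots)$.

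For a word $w$, we denote by $T_wx$ the state obtained from $x$ by playing $w$, if ruin does not occur.

\begin{lem}\label{forget}
The states $T_wx$ and $T_wy$ agree on levels $0,\dots,j$ if $x$ and $y$ do, and also if $w$ has length at least $s_j$.
\end{lem}

\begin{proof}
The first claim holds because $(T_ax)_i$ only depends on $a$ and $x_0,\dots,x_i$. For the second we use induction on $j$, with $s_{-1}=0$. After $t\ge s_j$ letters, an integer $\ell\in\{1,\dots,p_j-1\}$ belongs to level $j$ if and only if the last $\ell$ letters form a prefix of $P_j$ and level $j$ was open after $t-\ell$ letters. Since $t-\ell\ge s_{j-1}$, this does not depend on the initial state.
\end{proof}

\begin{lem}\label{metric}
There is a distance on $X$, inducing the product topology, for which the above data define a non expansive ruin problem.
\end{lem}

\begin{proof}
Put $D(x,y)=\sum_j\rho_j\ind_{x_j\ne y_j}$ and
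$$d(x,y)=\sup_{a_1,a_2,\dots}\ \sum_{t\ge0}D(T_{a_1\dots a_t}x,\,T_{a_1\dots a_t}y).$$
If $x_j\neq y_j$ then $d(x,y)\ge\rho_j$. If $x$ and $y$ agree on the levels below $J$, lemma \ref{forget} gives $d(x,y)\le\sum_{j\ge J}s_j\rho_j\le1$. So $d$ is a distance inducing the product topology, $X$ is a Cantor space, and $r$ is continuous.

By construction $d(x,y)\ge D(x,y)+d(T_ax,T_ay)$. If $\varphi(x)\ne\varphi(y)$, let $j$ be the first level which is empty in $x$ or in $y$. Then $x_j\ne y_j$, and both $\varphi(x)$ and $\varphi(y)$ lie in $[0,\rho_j]$. Hence $|\varphi(x)-\varphi(y)|\le D(x,y)$, which gives (\ref{ne}).
\end{proof}

We next describe how to play well.

\begin{lem}\label{word}
Suppose that levels $0,\dots,j$ of $x$ are empty, and that $P_j$ is played from $x$. Then these levels are all non empty after each letter $1$, and all empty after the last letter. Moreover $T_{P_j}o=o$.
\end{lem}

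\begin{proof}
Level $j$ contains $t$ after $t$ letters, for $0<t<p_j$. We prove the first assertion by induction. The case $j=0$ follows from $r(T_ax)=a$.

Let $j\ge1$. The first letter makes levels $0,\dots,j$ non empty. After $1\,0^{h_j-1}$ the levels $i<j$ are empty again, because this word is not a prefix of $P_i$. So the induction hypothesis applies to each copy of $P_{j-1}$ in turn. It remains to see that level $j$ is empty at the end. Its first attempt is then completed. Level $j-1$ is non empty strictly inside a copy of $P_{j-1}$, so any other attempt at level $j$ starts with the first letter of a copy. It fails in position $h_{j-1}+1$ of that copy.

Finally, if $x=o$ and $i>j$, an attempt at level $i$ can only start with the first letter of $P_j$, and it fails in position $h_j+1$.
\end{proof}

\begin{lem}\label{value}
$v(o)\ge1-\eta$.
\end{lem}

\begin{proof}
By induction, the proportion of zeros in $P_j$ is at most $\sum_{i\le j}h_i/p_i\le\eta$. For $j\geq 1$, a prefix of $P_j$ consists of at most $h_j$ letters, some copies of $P_{j-1}$, and a prefix of $P_{j-1}$. So a prefix of $P_j$ of length $n$ contains at most $\eta n+H_j$ zeros, where $H_j=h_0+\dots+h_j$. Notice that $H_j/p_j\le\sum_{i\le j}2^{i-j}h_i/p_i\to0$.

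Fix $J$ and play the sequence of blocks
$$(P_J)^{k_{J+1}}\,(P_{J+1})^{k_{J+2}}\,(P_{J+2})^{k_{J+3}}\cdots.$$
If stage $n$ falls in the block $(P_j)^{k_{j+1}}$ with $j>J$, then $n\ge p_j-h_j\ge p_j/2$. The proportion of zeros up to stage $n$ is then at most $\eta+2H_j/p_j$. This block has at most $p_{j+1}$ letters, and by lemma \ref{word} we have $\varphi\le\rho_{j+1}$ along it. So the probability of ruin is at most $\sum_{j>J}p_j\rho_j$, and the strategy guarantees $1-\eta-\sum_{j>J}p_j\rho_j$. Let $J$ go to infinity.
\end{proof}

We now consider an arbitrary play from $o$. A stage $t$ is \emph{paid} if $r(z_t)=1$. An \emph{excursion} starts at each date $t$ with $z_t=o$. It consists of the following stages, up to the next visit to $\{o,\partial\}$ if there is one, and it is \emph{fatal} if it ends at $\partial$. Its \emph{gain} $G$ is its number of paid stages. If $G\ge2$, its \emph{gap} $g$ is the difference between the dates of its first two paid stages, and its \emph{type} is the smallest $j$ such that $h_j\ge g$.

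\begin{lem}\label{exc}
An excursion with gain $1$ never ends. In an excursion of type $j$, at every paid stage but the first, all levels above $j$ are empty and $\varphi\ge\rho_{j+1}$.
\end{lem}

\begin{proof}
If the first action is $0$, the excursion ends at once with gain $0$. After $1\,0^{g-1}$, level $i$ is $\{g\}$ if $h_i\ge g$, and is empty otherwise. This state differs from $o$, and $\varphi$ vanishes there. So an excursion starting with $1$ cannot end before a second paid stage.

Suppose that the second $1$ is played now, and let $j$ be the type. Level $j$ is non empty, so no level $i>j$ is open. The attempt under way at such a level fails, since $g+1\le h_i$. So all levels above $j$ become empty. None of them can be open again until levels $0,\dots,j$ are empty too, that is, until the state is $o$. At the paid stages considered, the first empty level therefore lies in $\{1,\dots,j+1\}$.
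\end{proof}

The probability that an excursion is fatal is the expected sum of $\varphi$ along it. By lemma \ref{exc},
\begin{equation}\label{fatal}
\PP(\text{fatal})\ \ge\ \sum_{j\ge0}\rho_{j+1}\,\E\big[(G-1)\ind_{\text{type}=j}\big].
\end{equation}
In particular $G$ is almost surely finite. In the same way, the expected sum of $\varphi$ along the whole play is at most $1$. So under any strategy, the total gain $R_j$ of all excursions of type at most $j$ satisfies
\begin{equation}\label{R}
\E[R_j]\le2/\rho_{j+1}.
\end{equation}

Under a memory strategy, $(z_t,m_t)$ is a homogeneous Markov chain on a countable set. We may therefore generate the play as follows. Independently for each $m$, draw an i.i.d.\ sequence of excursions of this chain started at $(o,m)$, and call it \emph{stack} $m$. At its $i$-th visit to $(o,m)$, the chain follows the $i$-th element of stack $m$.

\begin{lem}\label{finite}
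Under every memory strategy, $\sum_tr(z_t)<\infty$ almost surely on $\{\sup_nB_n<\infty\}$.
\end{lem}

\begin{proof}
It is enough to show that each stack almost surely contributes a finite gain. If $\PP(G\ge2)=0$ for this stack, it contributes at most $1$ by lemma \ref{exc}. Otherwise, by (\ref{fatal}), the stack almost surely contains a fatal excursion. Only finitely many of its elements are then used, and each has a finite gain.
\end{proof}

\subsection{Proof of theorem \ref{A}}

The proof has three steps. The numbers $\rho_j$ are chosen in the last one.

\medskip\noindent{\bf Step 1. Choice of the words, and pure strategies.}

Take $N\ge2/\delta$. Given $P_0,\dots,P_j$, first choose $h_{j+1}>h_j$ such that
\begin{equation}\label{choice}
2^{s_j+1}\,\psi(h_{j+1})/h_{j+1}\le1/(j+1),
\end{equation}
and then $k_{j+1}\geq 2$ such that $h_{j+1}/p_{j+1}\le\delta2^{-j-2}$. We get $\eta\le\delta$. For any $(\rho_j)$ satisfying (\ref{H}), properties a) and b) hold at $o$ by lemmas \ref{value} and \ref{finite}. Let us prove c).

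We count the possible states $x$ at a paid stage $t\le h_{j+1}$. If $t$ is the first paid stage of its excursion, then $x=(\{1\},\{1\},\dots)$. Otherwise the excursion has type at most $j+1$, and the levels above $j+1$ are empty. Moreover $x_{j+1}\subset\{1\}$, because any $\ell\in x_{j+1}$ is at most $h_{j+1}$ and is the position of a letter $1$ in $P_{j+1}$. So there are at most $2^{s_j+1}$ possible states.

Let $\sigma$ be a pure memory strategy with $B_n=O(\psi(n))$ almost surely. Until ruin, the pair (state, memory) follows a deterministic path. If ruin is almost sure, then $\gamma_n(\sigma)\to0$. So assume that the whole path is followed with positive probability. There is then a constant $C$ such that $B_n\le C\psi(n)$ along it.

If some pair occurs twice, the path is eventually periodic. It then has finitely many paid stages by lemma \ref{finite}, and again $\gamma_n(\sigma)\to0$. If all pairs are distinct, the path has at most $2^{s_j+1}C\psi(h_{j+1})$ paid stages up to $h_{j+1}$, and (\ref{choice}) gives $\gamma_{h_{j+1}}(\sigma)\le C/(j+1)$. This proves c).

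\medskip\noindent{\bf Step 2. Embedding $X$ in $[0,1]$.}

For $n\ge0$, write $x\sim_ny$ if $(T_wx)_j=(T_wy)_j$ for all $j$ and all words $w$, possibly empty, such that $|w|+n\ge s_j+j$. These are equivalence relations, and $\sim_{n+1}$ refines $\sim_n$. They have three properties.

(i) If $x$ and $y$ agree on the levels below $n$, then $x\sim_ny$. This follows from lemma \ref{forget}, using its first case for $j<n$ and its second case for $j\ge n$. So $\sim_n$ has a finite number $K_n$ of classes, and $K_0=1$.

(ii) If $x\sim_ny$ and $n\ge s_j+j$, then $x$ and $y$ agree on levels $0,\dots,j$ (take $w$ empty).

(iii) If $x\sim_ny$, then $T_ax\sim_{n+1}T_ay$ (apply the definition to the word $aw$).

Number the classes of $\sim_n$ by a map $b_n:X\to\{0,\dots,K_n-1\}$ with $b_n(o)=0$. Let $\alpha\in(0,1/2]$ be a constant to be fixed below, and define
$$\varepsilon_0=1,\qquad\varepsilon_n=\alpha\,2^{-n}\,\varepsilon_{n-1}^{\,n}/K_n,\qquad\iota(x)=\sum_{n\ge1}\varepsilon_nb_n(x).$$
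The sequence $(\varepsilon_n)$ decreases, and $\sum_{i>n}K_i\varepsilon_i\le\varepsilon_n/2$ for all $n\geq 0$. Hence $\iota$ maps $X$ to $[0,1]$, with $\iota(o)=0$. Looking at the first index $i$ with $b_i(x)\ne b_i(y)$, we obtain
\begin{equation}\label{sep}
x\not\sim_ny\ \Longrightarrow\ |\iota(x)-\iota(y)|\ge\varepsilon_n/2 .
\end{equation}
By (ii), $\iota$ is one-to-one.

\medskip\noindent{\bf Step 3. Smooth extension.}

Let $u:X\to[0,K]$ be constant on the classes of $\sim_n$. By (\ref{sep}), there is a Borel function on $\mathbb R$ which equals $u(x)$ on the open interval of center $\iota(x)$ and radius $\varepsilon_n/4$, for each $x$, and vanishes elsewhere. Convolve it with a fixed smooth probability density, rescaled to have support in $[-\varepsilon_n/5,\varepsilon_n/5]$. We get a $C^\infty$ function $\tilde u$ such that
$$\tilde u\circ\iota=u,\qquad0\le\tilde u\le K,\qquad\|\tilde u^{(l)}\|_\infty\le C_l\,K\,\varepsilon_n^{-l}\quad(l\geq 1),$$
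where $C_l$ depends only on $l$.

By (iii), $u_{n,a}=b_n\circ T_a$ is constant on the classes of $\sim_{n-1}$. Put $\tilde T_a=\sum_{n\ge1}\varepsilon_n\tilde u_{n,a}$. This function takes values in $[0,1]$, and $\tilde T_a\circ\iota=\iota\circ T_a$. The $l$-th derivative of the $n$-th term is bounded by $C_l\,\alpha\,2^{-n}\varepsilon_{n-1}^{\,n-l}$, which is summable in $n$. So $\tilde T_a$ is $C^\infty$, and $|\tilde T_a'|\le C_1\alpha$. We fix $\alpha$ with $C_1\alpha\le\delta$.

For $j\geq 1$, let $e_j$ be the indicator of the set of states whose first empty level is $j$. By (ii), $r$ and each $e_j$ have smooth extensions $\tilde r$ and $\tilde e_j$ with values in $[0,1]$. None of the objects built so far depends on $(\rho_j)$. We now choose this sequence positive and non increasing, and so small that (\ref{H}) holds and $\rho_j\|\tilde e_j^{(l)}\|_\infty\le\delta2^{-j}$ for $j\geq 1$ and $0\le l\le j$. Then $\tilde\varphi=\sum_{j\ge1}\rho_j\tilde e_j$ is $C^\infty$, takes values in $[0,\delta]$, and satisfies $|\tilde\varphi'|\le\delta$ and $\tilde\varphi\circ\iota=\varphi$.

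Started at $0$, the ruin problem $([0,1],\tilde T_0,\tilde T_1,\tilde\varphi,\tilde r)$ never leaves $\iota(X)\cup\{\partial\}$, and $\iota$ identifies it with the problem of step 1 started at $o$. It therefore satisfies a), b) and c). \hfill$\Box$

\subsection{Proof of theorem \ref{B}}

We use the problem of subsection \ref{family}, with the distance of lemma \ref{metric} and the parameters
$$N\ge3/\delta,\qquad k_j=N+j,\qquad h_1=2,\qquad h_j=p_{j-2}\ \ (j\ge2),\qquad\rho_j=1/p_{j+2}.$$
For $j\ge1$ we have
\begin{equation}\label{ratio}
N+j\le p_j/p_{j-1}\le N+j+1 .
\end{equation}
It follows that $\sum_jp_j\rho_j\le\frac1{N+1}$ and $\eta\le\frac2{N+1}+\frac2{(N+1)^2}\le\delta$. So (\ref{H}) holds, and $v(o)\ge1-\delta$.

Fix a memory strategy $\sigma$. An excursion of type $i\ge4$ is called \emph{long} if its gain exceeds $h_{i-2}$. We show that a good strategy has to produce long excursions of many types in increasing order, and that one memory state can only account for a few of them.

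\medskip\noindent{\bf Step 1. A positive payoff at horizon $h_j$ requires a long excursion of type close to $j$.}

Let $j\ge9$. Say that an excursion is \emph{early} if it has a second paid stage, at a date at most $h_j$. Early excursions have type at most $j$, and the sum of their gaps is at most $h_j$. By lemma \ref{exc}, all paid stages up to $h_j$, except at most one, belong to early excursions. Let $A_j$ be the event that some early excursion is long and has type at least $j-5$.

By (\ref{R}), the excursions of type at most $j-6$ have an expected total gain of at most $2/\rho_{j-5}=2h_{j-1}$. An excursion of type $i\ge j-5$ which is not long has gain $G\le h_{i-2}$ and gap $g>h_{i-1}$, so $G\le g/(j-5)$ by (\ref{ratio}). Consequently, as $j\to\infty$,
\begin{equation}\label{step1}
\gamma_{h_j}(\sigma)\le\PP(A_j)+\frac{1+2h_{j-1}}{h_j}+\frac1{j-5}=\PP(A_j)+o(1).
\end{equation}

\noindent{\bf Step 2. The contribution of one memory state.}

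Fix $J\ge9$ and put $\kappa=(N+J+4)^{-7}$. For $4\le i\le J$ and $m\ge1$, let $D_{i,m}$ be the following event: the play contains a long excursion with type in $[i,J]$, and the first such excursion has type $i$ and comes from stack $m$. We claim that for each $m$,
\begin{equation}\label{step2}
\sum_{i=4}^J\PP(D_{i,m})\le2\log(1+1/\kappa).
\end{equation}

Let $\pi_i$ be the probability that an element of stack $m$ is long and of type $i$, and put $\Pi_i=\pi_i+\dots+\pi_J$. We may assume $\Pi_4>0$. For $4\le i\le J$, (\ref{ratio}) gives $\rho_{i+1}h_{i-2}=p_{i-4}/p_{i+3}\ge\kappa$. So by (\ref{fatal}), an element of the stack is fatal with probability at least $\kappa\Pi_4$.

Consider the first element of stack $m$ which is fatal, or long with type in $[i,J]$. On $D_{i,m}$, this element is long and of type $i$. Since the stack is i.i.d.,
$$\PP(D_{i,m})\le\frac{\pi_i}{\max\{\Pi_i,\kappa\Pi_4\}}\le\frac{2\pi_i}{\Pi_i+\kappa\Pi_4}\le2\int_{\Pi_i-\pi_i}^{\Pi_i}\frac{du}{u+\kappa\Pi_4}.$$
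The intervals of integration partition $[0,\Pi_4]$, and (\ref{step2}) follows.

\medskip\noindent{\bf Step 3. Conclusion.}

Let $b>0$ and $9\le j\le J$. On the event $A_j\cap\{B_{h_J}\le b\}$, the first long excursion with type in $[j-5,J]$ has its second paid stage at a date at most $h_j$. So its type $i$ lies in $[j-5,j]$, it comes from a stack $m\le b$, and $D_{i,m}$ occurs. Each $i$ corresponds to at most six values of $j$. By (\ref{step1}) and (\ref{step2}),
$$\frac1J\sum_{j=9}^J\gamma_{h_j}(\sigma)\le\PP(B_{h_J}>b)+\frac{12\,b\,\log\big(1+(N+J+4)^7\big)}J+o(1),$$
where the last term does not depend on $b$.

For $n$ large, take $J$ such that $h_J\le n<h_{J+1}$, and $b=c\log n/(\log\log n)^2$. By (\ref{ratio}) we have $\log n\sim J\log J$, so $b\sim cJ/\log J$, and the middle term on the right tends to $84c$. Moreover $B_{h_J}\le B_n$, and the lower limit of the left-hand side is at least $\liminf_n\gamma_n(\sigma)$. This proves the theorem. \hfill$\Box$

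\section{Proof of theorem \ref{C}}\label{upper}

\subsection{Pure strategies}

The memory will be a credit which accumulates the differences between rewards and values, a device familiar from Mertens and Neyman (1981). The actions are selected as in negative dynamic programming (Strauch, 1966). Fix $\varepsilon\in(0,1)$; it is enough to construct a $5\varepsilon$-optimal strategy.

\medskip\noindent{\bf Step 1. The credit.}

The function $v$ is Borel. From $(n+1)v_{n+1}(z)\ge n\int v_n\,dq(z,a)$ we get $v(z)\ge\int v\,dq(z,a)$. So under any strategy, $v(z_t)$ is a bounded supermartingale, and it converges to some $V$ with $\E[V]\le v(z_0)$. Put $L=\liminf_n\frac1n\sum_{t=1}^nr(z_t)$. By Fatou's lemma, the expectation of $L$ given the first $t$ stages is at most $v(z_t)$. Letting $t\to\infty$ gives $L\le V$ almost surely.

By theorem \ref{VZ}, there is a strategy $\sigma$ with $\E_\sigma[L]\ge v(z_0)-\varepsilon^2$. Markov's inequality gives $\PP_\sigma(V-L\ge\varepsilon)\le\varepsilon$. For a positive integer $c_0$, define
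$$\xi(z)=\Big\lceil\frac{r(z)-v(z)}\varepsilon\Big\rceil+1,\qquad c_t=c_0+\sum_{i=1}^t\xi(z_i).$$
Let $\Omega_n=\{c_0,\dots,c_n\ge1\}$ and $\Omega=\bigcap_n\Omega_n$. On $\{V-L<\varepsilon\}$ we have $c_t\to+\infty$. So we can fix $c_0$ with $\PP_\sigma(\Omega)\ge1-2\varepsilon$, and then
\begin{equation}\label{credit}
\E_\sigma[V\ind_\Omega]\ge v(z_0)-3\varepsilon .
\end{equation}
On the other hand $\xi\le(r-v)/\varepsilon+2$, so under any strategy $L\ge V-2\varepsilon$ almost surely on $\Omega$.

\medskip\noindent{\bf Step 2. Playing as a function of the state and the credit.}

On $Z\times\mathbb Z$, define $U_0(z,c)=v(z)\ind_{c\ge1}$ and
$$U_{n+1}(z,c)=\ind_{c\ge1}\,\max_{a\in A}\int U_n\big(z',c+\xi(z')\big)\,q(z,a)(dz').$$
We have $U_1\le U_0$, so $(U_n)$ decreases to a Borel function $U$. Since $A$ is finite, $U$ is a fixed point of this recursion. By backward induction $U_n(z_0,c_0)\ge\E_\sigma[v(z_n)\ind_{\Omega_n}]$, so (\ref{credit}) gives $U(z_0,c_0)\ge v(z_0)-3\varepsilon$.

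Let $\tau$ play at stage $t+1$ the first action achieving the maximum in the equation for $U(z_t,c_t)$, as long as the credit has remained positive, and a fixed action afterwards. Then for every $n$,
$$U(z_0,c_0)=\E_\tau[U(z_n,c_n)\ind_{\Omega_n}]\le\E_\tau[v(z_n)\ind_{\Omega_n}].$$
Hence $\E_\tau[V\ind_\Omega]\ge v(z_0)-3\varepsilon$ and $\E_\tau[L]\ge v(z_0)-5\varepsilon$. By Fatou's lemma, $\tau$ is $5\varepsilon$-optimal.

For $t\ge1$, put $m_t=c_{t-1}+2$ on $\Omega_{t-1}$, and $m_t=2$ otherwise. The pair $(z_t,m_t)$ determines $a_{t+1}$ and $m_{t+1}$, so $\tau$ is a pure memory strategy. It satisfies $B_n\le c_0+2+n(2+1/\varepsilon)$. \hfill$\Box$

\subsection{Randomized strategies}

We combine the approximate counter of Morris (1978) with the classical fact that discounted occupation measures can be reproduced by stationary strategies (see Borkar, 1988).

Let $\sigma$ be $\varepsilon/2$-optimal, let $\beta\in(0,1)$, and put $\lambda_m=(1+\beta)^{-m}$. The memory is a counter which, at each stage and independently of everything else, moves from $m$ to $m+1$ with probability $\lambda_m$ and otherwise stays at $m$. We have $\PP(B_n>m)\le n\lambda_m$. Taking $m=\lceil3\log n/\log(1+\beta)\rceil$, the Borel--Cantelli lemma gives $B_n=O(\log n)$ almost surely.

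Run this counter alongside $\sigma$, and consider the measure of mass $1/\lambda_m$ on $Z\times A$ defined by
$$\mu_m=\sum_{t\ge1}\PP_\sigma\big(m_{t-1}=m,\ (z_{t-1},a_t)\in\cdot\,\big).$$
Write $\mu_m(dz,a)=\nu_m(dz)f_m(a\,|\,z)$, with $f_m$ a Borel kernel. Let $\tau$ be the memory strategy which uses the counter and draws $a_t$ from $f_{m_{t-1}}(\cdot\,|\,z_{t-1})$.

With the notation $\mu q=\int q(z,a)\,d\mu(z,a)$, we have
$$\nu_1=\delta_{z_0}+(1-\lambda_1)\mu_1q,\qquad\nu_m=\lambda_{m-1}\mu_{m-1}q+(1-\lambda_m)\mu_mq\quad(m\ge2).$$
The corresponding measures $\mu'_m,\nu'_m$ under $\tau$ satisfy the same equations, with the same kernels $f_m$. If $m=1$ or $\mu_{m-1}=\mu'_{m-1}$, subtracting gives $\|\nu_m-\nu'_m\|\le(1-\lambda_m)\|\nu_m-\nu'_m\|$ in total variation. So $\mu_m=\mu'_m$ for all $m$.

Let $S_m$ be the number of stages $t\ge1$ with $m_{t-1}\le m$. The expectation of $\sum_{t=1}^{S_m}r(z_t)$ equals $\sum_{i\le m}\int r\,d(\mu_iq)$, so it is the same under $\sigma$ and $\tau$. The variable $S_m$ is a sum of independent geometric variables with means $(1+\beta)^i$, $1\le i\le m$. Writing $E_m=\E[S_m]$, we have for $m$ large
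$$\mathrm{Var}(S_m)\le(1+\beta)^mE_m\le\beta E_m^2,\qquad E_{m+1}-E_m\le2\beta E_m .$$
So for $n$ large and $E_m\le n<E_{m+1}$, we get $\E|S_m-n|\le3\sqrt\beta\,n$, and therefore $|\gamma_n(\tau)-\gamma_n(\sigma)|\le6\sqrt\beta$. For $\beta$ small enough, $\tau$ is $\varepsilon$-optimal. \hfill$\Box$

\section{Comments}\label{comments}

\begin{rem}\emph{Comparison with the deterministic case.}
The proof of stationarity in Renault (2011) rests on an alternative: a cycle with a good average payoff can be repeated forever, and a cycle with a bad one can be erased. In our examples the cycles $P_j$ have a good average payoff, but repeating any of them leads to ruin. One can make the problem deterministic by taking the law of $z_t$ as the state, and stationary $\varepsilon$-optimal plays then exist. They use the probability of having survived as a clock, and the actual state does not reveal this number.
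\end{rem}

\begin{rem}\emph{In theorem \ref{A}, $\varphi$ cannot be real analytic.}
Consider a ruin problem on $[0,1]$ where $T_0,T_1,\varphi$ are $1/2$-Lipschitz, and where $\varphi$ either vanishes identically or has a finite set $Y$ of zeros. We claim that for each $\varepsilon>0$, some eventually periodic sequence of actions is $\varepsilon$-optimal. Such a sequence is a pure finite memory strategy.

If $\varphi=0$, repeat a word which is optimal in the $n$-stage problem. Since the maps contract and $r$ is uniformly continuous, this guarantees $v_n(z_0)-o(1)$ as $n\to\infty$.

Otherwise take a pure $\varepsilon/2$-optimal strategy. Until ruin, it plays a sequence $(a_t)$ and follows a path $(x^t)$. If ruin is almost sure, then $v(z_0)\le\varepsilon/2$ and every strategy is $\varepsilon$-optimal. If not, then $\varphi(x^t)\to0$, so there are points $y^t\in Y$ with $|x^t-y^t|\to0$. As $Y$ is finite, $y^t=T_{a_t}y^{t-1}$ for large $t$. In the finite graph formed by the transitions that $(y^t)$ uses infinitely often, take a cycle with maximal mean reward. This mean is at least $\limsup_n\frac1n\sum_{t\le n}r(x^t)$. Follow $(a_t)$ until a late date $t$ at which $y^t$ is on the cycle, and then repeat the actions of the cycle. The state converges geometrically to the cycle, so the further risk of ruin is $O(|x^t-y^t|)$. For $t$ large this sequence is $\varepsilon$-optimal.
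\end{rem}

\begin{rem}\emph{Discounted payoffs.}
In theorem \ref{A}, the normalized $\lambda$-discounted payoff of a finite memory strategy tends to $0$ with $\lambda$, by b). The discounted values at $0$ have lower limit at least $1-\delta$, by a) and the Abelian theorem. So for $\varepsilon<1-\delta$, no finite memory strategy is $\varepsilon$-Blackwell optimal.
\end{rem}

\begin{rem}\emph{Two questions.}
We do not know the exact order of the randomized bound, between $\log n/(\log\log n)^2$ and $\log n$. Also, our lower bounds use the fact that the date is not available for free. If it is, randomized Markov strategies are $\varepsilon$-optimal (Derman and Strauch, 1966), and in ruin problems so are pure ones. We do not know whether pure Markov strategies are $\varepsilon$-optimal in every non expansive problem.
\end{rem}

\section*{References}
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{5pt}

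Blackwell, D. (1962): Discrete dynamic programming. Annals of Mathematical Statistics, 33, 719--726.

Borkar, V. (1988): A convex analytic approach to Markov decision processes. Probability Theory and Related Fields, 78, 583--602.

Chatterjee, K., Saona, R. and B. Ziliotto (2022): Finite-memory strategies in POMDPs with long-run average objectives. Mathematics of Operations Research, 47, 100--119. arXiv:1904.13360.

Derman, C. and R. Strauch (1966): A note on memoryless rules for controlling sequential control processes. Annals of Mathematical Statistics, 37, 276--278.

Feinberg, E. (1978): The existence of a stationary $\varepsilon$-optimal policy for a finite Markov chain. Teoriya Veroyatnostei i ee Primeneniya, 23, 313--330.

Hansen, K.A., Ibsen-Jensen, R. and A. Neyman (2025): Stochastic games with limited public memory. arXiv:2505.02623.

Mayr, R. and E. Munday (2023): Strategy complexity of point payoff, mean payoff and total payoff objectives in countable MDPs. Logical Methods in Computer Science, 19. arXiv:2203.07079.

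Mertens, J.-F. and A. Neyman (1981): Stochastic games. International Journal of Game Theory, 10, 53--66.

Morris, R. (1978): Counting large numbers of events in small registers. Communications of the ACM, 21, 840--842.

Renault, J. (2011): Uniform value in dynamic programming. Journal of the European Mathematical Society, 13, 309--330. arXiv:0803.2758.

Renault, J. and X. Venel (2017): Long-term values in Markov decision processes and repeated games, and a new distance for probability spaces. Mathematics of Operations Research, 42, 349--376. arXiv:1202.6259.

Rosenberg, D., Solan, E. and N. Vieille (2002): Blackwell optimality in Markov decision processes with partial observation. Annals of Statistics, 30, 1178--1193.

Ross, S. (1971): On the nonexistence of $\varepsilon$-optimal randomized stationary policies in average cost Markov decision models. Annals of Mathematical Statistics, 42, 1767--1768.

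Strauch, R. (1966): Negative dynamic programming. Annals of Mathematical Statistics, 37, 871--890.

Venel, X. and B. Ziliotto (2016): Strong uniform value in gambling houses and partially observable Markov decision processes. SIAM Journal on Control and Optimization, 54, 1983--2008. (Theorem \ref{VZ} above is a case of Theorem 3 in arXiv:1505.07495.)

\end{document}
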